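\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\re}{Re}

\title{A short proof of the frequency-domain criterion on the stabilizability for linear control systems in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear control systems given by a $C_0$-semigroup on a Hilbert space and an admissible control operator are considered. The frequency-domain condition of Kunisch, Wang and Yu is shown to be equivalent to exponential stabilizability, and its validity on every right half-plane to rapid stabilizability. As in their work, the feedback may be unbounded. A single weighted estimate replaces their case-by-case arguments and makes their additional assumptions on the generator unnecessary.
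\end{abstract}

\section{Introduction}

By the Hautus test \cite{Hautus}, a finite-dimensional system is stabilizable exactly when no eigenvector of $A^*$ with eigenvalue in the closed right half-plane is annihilated by $B^*$. In infinite dimensions, eigenvectors do not carry enough information, and the test has to be made quantitative. Kunisch, Wang and Yu \cite{KWY} studied such a quantitative test. They proved that it is always necessary for stabilizability, and that it is sufficient for three classes of generators. This paper gives one short proof which covers these classes and every other generator as well.

\subsection{Notation}
We put $\mathbb{R}^+:=(0,+\infty)$, $r_+:=\max\{r,0\}$ and $\mathbb{C}^+_\gamma:=\{z\in\mathbb{C}:\re z>\gamma\}$. Inner products are linear in the first argument. Subscripts on norms and inner products are dropped when the space is clear. The domain of a closed operator carries the graph norm, and $\mathcal{L}(X_1;X_2)$ stands for the bounded operators from $X_1$ to $X_2$.

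\subsection{Control problem}
The setting is that of \cite{KWY}. The state space $H$ and the control space $U$ are separable complex Hilbert spaces, and $[A,B]$ denotes the system
\begin{equation}\label{system}
 y'(t)=Ay(t)+Bu(t),\quad t\in\mathbb{R}^+.
\end{equation}
Our standing assumptions are the following.
\begin{enumerate}
\item[$(A_1)$] $A$ is the generator of a $C_0$-semigroup $S(\cdot)$ on $H$.
\item[$(A_2)$] $B\in\mathcal{L}(U;H_{-1})$, where $H_{-1}$ is the dual of $H_1:=D(A^*)$ with pivot space $H$. Equivalently, $B^*\in\mathcal{L}(H_1;U)$.
\item[$(A_3)$] $B$ is admissible: for every $T>0$, one has $\int_0^T\|B^*S^*(t)\varphi\|^2dt\leq C(T)\|\varphi\|_H^2$ for all $\varphi\in H_1$.
\end{enumerate}
Throughout, $M\geq1$ and $\omega\geq0$ are fixed so that $\|S(t)\|\leq Me^{\omega t}$ for $t\geq0$.

\begin{remark}\label{rem-basic}
We use two standard facts (see \cite[Chapters 2 and 4]{TW}).
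\begin{enumerate}
\item[$(i)$] $A$ has an extension $\widetilde A\in\mathcal{L}(H;H_{-1})$, given by $\langle\widetilde Ax,\varphi\rangle_{H_{-1},H_1}=\langle x,A^*\varphi\rangle$.
\item[$(ii)$] For $x\in H$ and $u\in L^2(\mathbb{R}^+;U)$, the mild solution $y(\cdot;x,u)$ of \eqref{system} starting from $x$ is determined by
\begin{equation}\label{mild}
 \langle y(t;x,u),\varphi\rangle=\langle x,S^*(t)\varphi\rangle+\int_0^t\langle u(s),B^*S^*(t-s)\varphi\rangle ds,\quad\varphi\in H_1.
\end{equation}
It lies in $C([0,+\infty);H)$, the vector $y(t;x,u)$ depends continuously on $(x,u)$ for each $t$, and $y(t+s;x,u)=y(s;y(t;x,u),u(t+\cdot))$.
\end{enumerate}
\end{remark}

The next definition is the one adopted in \cite{KWY}. It comes from \cite{FLT}.

\begin{definition}\label{def-stab}
System $[A,B]$ is stabilizable with decay rate $\alpha>0$ if one can find a $C_0$-semigroup $\mathcal{S}(\cdot)$ on $H$ with generator $\mathcal{A}$, an operator $K\in\mathcal{L}(D(\mathcal{A});U)$ and constants $C_1,C_2>0$ for which
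\begin{enumerate}
\item[$(a)$] $\|\mathcal{S}(t)\|\leq C_1e^{-\alpha t}$ for $t\geq0$;
\item[$(b)$] $\mathcal{A}x=\widetilde Ax+BKx$ for $x\in D(\mathcal{A})$;
\item[$(c)$] $\|K\mathcal{S}(\cdot)x\|_{L^2(\mathbb{R}^+;U)}\leq C_2\|x\|_H$ for $x\in D(\mathcal{A})$.
\end{enumerate}
It is called stabilizable if this holds for some $\alpha>0$, and rapidly stabilizable if it holds for all $\alpha>0$.
\end{definition}

\subsection{Motivation and novelty}\label{sec-motivation}
{\bf Motivation.} In \cite[Theorems 1.10 and 1.12]{KWY}, the condition (HESI)$_\beta$ recalled below is shown to imply stabilizability in each of the following cases:
\begin{enumerate}
\item[(I)] $A$ is normal and $\sigma(A)\cap\mathbb{C}^+_{-\gamma}$ is bounded for all $\gamma>0$;
\item[(II)] $S(\cdot)$ is uniformly bounded;
\item[(III)] for every $\alpha>0$, $H$ is the direct sum of two closed $S^*(\cdot)$-invariant subspaces, such that $A^*$ is bounded with spectrum in $\mathbb{C}^+_{-\alpha}$ on the first, and $S^*(\cdot)$ is exponentially stable on the second.
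\end{enumerate}
Rapid stabilizability is characterized there in case (I). All three proofs rest on the characterization of stabilizability by weak observability \cite{LWXY,TWX}. Cases (I) and (III) also require a splitting of the system and the controllability theorems of Triggiani and Takahashi for bounded generators. Necessity \cite[Theorem 1.14]{KWY} is obtained through a criterion in vector-valued Hardy spaces. One may ask how much of this is needed.

\vskip5pt
\noindent{\bf Novelty.} We use none of these results, and we distinguish no cases. By Plancherel's theorem, the frequency-domain inequality on one vertical line is an $L^2$ estimate with one exponential weight. On a window of fixed length, a wide Gaussian is nearly an exponential. Averaging over the position of the window therefore gives an estimate with a Gaussian weight. This weight decays faster than any $C_0$-semigroup can grow, so the error near the initial time can be absorbed without any structural information on $A$. This is Lemma \ref{lem-key}, the only new step. The other steps are classical, and we prove them from Remark \ref{rem-basic}, the Riesz representation theorem and Datko's theorem.

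\subsection{Main results}
\begin{definition}\label{def-hesi}
$(i)$ For $\beta\geq0$, condition (H)$_\beta$ means that for some $\kappa>0$,
\begin{equation}\label{H}
 \|\varphi\|_H^2\leq\kappa\big(\|(\lambda I-A^*)\varphi\|_H^2+\|B^*\varphi\|_U^2\big)\quad\mbox{for }\lambda\in\mathbb{C}^+_{-\beta},\ \varphi\in H_1.
\end{equation}
$(ii)$ For $\beta>0$, condition (HESI)$_\beta$ of \cite{KWY} means that for some $C>0$,
\begin{equation}\label{HESI}
 \|\varphi\|_H^2\leq\frac{C}{(\re\lambda+\beta)^2}\big(\|(\lambda I-A^*)\varphi\|_H^2+\|B^*\varphi\|_U^2\big)\quad\mbox{for }\lambda\in\mathbb{C}^+_{-\beta},\ \varphi\in H_1.
\end{equation}
Condition (HESI) means that (HESI)$_\beta$ holds for all $\beta>0$.
\end{definition}

\begin{theorem}\label{thm-rate}
Assume $(A_1)$-$(A_3)$ and let $\beta\geq0$. Then (H)$_\beta$ holds if and only if $[A,B]$ is stabilizable with some decay rate $\alpha>\beta$.
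\end{theorem}

\begin{theorem}\label{thm-main}
Assume $(A_1)$-$(A_3)$. Then:
\begin{enumerate}
\item[$(i)$] the stabilizability of $[A,B]$ is equivalent to the validity of (HESI)$_\beta$ for some $\beta>0$;
\item[$(ii)$] the rapid stabilizability of $[A,B]$ is equivalent to (HESI).
\end{enumerate}
\end{theorem}

\begin{remark}
Two comments on Theorem \ref{thm-main} are in order.
\begin{enumerate}
\item[$(i)$] It contains the three main theorems of \cite{KWY}, namely Theorems 1.10, 1.12 and 1.14.
\item[$(ii)$] In \cite{KWY}, either \eqref{H} or \eqref{HESI} may serve as the definition of (HESI)$_\beta$. The theorem holds with both readings, by Proposition \ref{prop-forms}.
\end{enumerate}
\end{remark}

\subsection{Related works}
\begin{itemize}
\item The closest work is \cite{KWY}. Necessary conditions of Hautus type had appeared earlier in the papers of R. Rebarber and H. Zwart \cite{RZ} and of G. Weiss and R. Rebarber \cite{WR}. Our proof of necessity is a direct form of the Laplace transform argument used in this line of work. We know of no earlier proof of sufficiency under $(A_1)$-$(A_3)$ alone. For $B=0$, Theorem \ref{thm-rate} is a form of the Gearhart--Pr\"uss--Huang theorem (see \cite[Theorem V.1.11]{EN}), which we do not use.

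\item N. Burq and M. Zworski \cite{BZ} and L. Miller \cite{Miller} passed from resolvent inequalities to observability of unitary groups by a cut-off in time and Plancherel's theorem. Case (II) is treated in this way in \cite{KWY}, and Step 1 of Lemma \ref{lem-key} is the same device.

\item B. H. Haak and F. L. Schwenninger \cite{HS} apply a Hautus inequality to windowed Fourier transforms of an orbit, integrate over the whole half-plane and absorb the error. They obtain exact observability for bounded analytic semigroups with lower square function estimates. Step 2 of Lemma \ref{lem-key} is of the same kind, with translated windows and a Gaussian weight in place of their dilated windows. Conjugating by a weight and freezing its logarithmic derivative is also a familiar way of proving Carleman estimates (see \cite[Chapter VIII]{Hormander}). For abstract equations, the use of resolvent bounds along lines together with exponential weights goes back to S. Agmon and L. Nirenberg \cite{AN}.

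\item F. Flandoli, I. Lasiecka and R. Triggiani \cite{FLT} showed that the finite cost condition of LQ theory yields a stabilizing feedback; see also \cite{WR}. Section \ref{sec-time} combines this fact with the usual duality argument, and no originality is claimed for it.
\end{itemize}

\subsection{Plan of this paper}
Section \ref{sec-time} reduces stabilizability to an inequality for test functions. Section \ref{sec-proofs} derives that inequality from (H)$_0$ and proves the main theorems. Section \ref{sec-app} gives an application. The Appendix compares \eqref{H} and \eqref{HESI}.

\section{A time-domain condition for the stabilization}\label{sec-time}

Let $\mathcal{W}$ be the space of functions in $C^1([0,+\infty);H_1)$ that vanish for large $t$, and let $\mathcal{X}:=L^2(\mathbb{R}^+;H\times U)$. We define $\mathcal{P}:\mathcal{W}\to\mathcal{X}$ by
$$
 \mathcal{P}w:=(w'+A^*w,\;B^*w).
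$$

\begin{proposition}\label{prop-time}
Assume $(A_1)$-$(A_3)$. If there is $N>0$ such that
\begin{equation}\label{dual}
 \|w(0)\|_H\leq N\|\mathcal{P}w\|_{\mathcal{X}}\quad\mbox{for }w\in\mathcal{W},
\end{equation}
then $[A,B]$ is stabilizable.
\end{proposition}

We will use Datko's theorem (\cite{Datko}; see also \cite[Theorem V.1.8]{EN}): \emph{a $C_0$-semigroup on $H$ whose orbits all belong to $L^2(\mathbb{R}^+;H)$ is exponentially stable.}

\begin{proof}[Proof of Proposition \ref{prop-time}]
For $x\in H$, put $\mathcal{T}(x):=\{(y,u)\in\mathcal{X}:y=y(\cdot;x,u)\}$.

\vskip5pt
\noindent\emph{Step 1. We show that $\mathcal{T}(x)$ contains an element of norm at most $N\|x\|$.}

By \eqref{dual}, $\mathcal{P}w\mapsto-\langle w(0),x\rangle$ is a well-defined linear functional on $\mathcal{P}\mathcal{W}$, of norm at most $N\|x\|$. The Riesz theorem gives $(y,u)\in\mathcal{X}$, of norm at most $N\|x\|$, with
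\begin{equation}\label{weak}
 \langle x,w(0)\rangle+\int_0^\infty\big(\langle y,w'+A^*w\rangle+\langle u,B^*w\rangle\big)ds=0\quad\mbox{for }w\in\mathcal{W}.
\end{equation}
Given $\varphi\in H_1$ and a real function $\rho\in C_c^1(\mathbb{R}^+)$, take
$$
 w(s):=\int_0^\infty\rho(s+r)S^*(r)\varphi\,dr=\int_s^\infty\rho(t)S^*(t-s)\varphi\,dt.
$$
The first expression shows that $w\in\mathcal{W}$, and the second that $w'+A^*w=-\rho\varphi$. By Fubini's theorem and \eqref{mild}, identity \eqref{weak} becomes
$$
 \int_0^\infty\rho(t)\langle y(t;x,u)-y(t),\varphi\rangle dt=0.
$$
Hence $y=y(\cdot;x,u)$ almost everywhere, that is, $(y,u)\in\mathcal{T}(x)$.

\vskip5pt
\noindent\emph{Step 2. We construct the feedback.}

By Remark \ref{rem-basic}, $\mathcal{T}(0)$ is a closed subspace of $\mathcal{X}$, and $\mathcal{T}(x)$ is a translate of it. Let $\Lambda x=(y_x,u_x)$ be the element of least norm in $\mathcal{T}(x)$. It is the only element of $\mathcal{T}(x)$ orthogonal to $\mathcal{T}(0)$, so $\Lambda$ is linear, and $\|\Lambda\|\leq N$ by Step 1. Thus $\mathcal{S}(t)x:=y(t;x,u_x)$ defines a strongly continuous family of bounded operators with $\mathcal{S}(0)=I$. Moreover,
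\begin{equation}\label{tail}
 (\Lambda x)(t+\cdot)=\Lambda\mathcal{S}(t)x\quad\mbox{for }t\geq0.
\end{equation}
Indeed, both sides lie in $\mathcal{T}(\mathcal{S}(t)x)$. If they differed, replacing the part of $\Lambda x$ after time $t$ by the right-hand side would give an element of $\mathcal{T}(x)$ of smaller norm. By \eqref{tail}, $\mathcal{S}(\cdot)$ is a $C_0$-semigroup. Its orbits are square integrable, so Datko's theorem gives $(a)$ of Definition \ref{def-stab}.

Let $\mathcal{A}$ be its generator and let $x\in D(\mathcal{A})$. By \eqref{tail}, $t^{-1}(u_x(t+\cdot)-u_x)\to u_{\mathcal{A}x}$ in $L^2(\mathbb{R}^+;U)$ as $t\downarrow0$. Therefore $u_x\in W^{1,2}(\mathbb{R}^+;U)$ and $u_x'=u_{\mathcal{A}x}$. In particular, $u_x$ is continuous on $[0,+\infty)$, and $Kx:=u_x(0)$ defines $K\in\mathcal{L}(D(\mathcal{A});U)$. Now \eqref{tail} gives $K\mathcal{S}(t)x=u_x(t)$, which proves $(c)$. Finally, we differentiate \eqref{mild} at $t=0$, with $u=u_x$, and get
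\begin{equation}\label{generator}
 \langle\mathcal{A}x,\varphi\rangle=\langle x,A^*\varphi\rangle+\langle Kx,B^*\varphi\rangle\quad\mbox{for }x\in D(\mathcal{A}),\ \varphi\in H_1.
\end{equation}
This is a restatement of $(b)$.
\end{proof}

\section{Proofs of the main theorems}\label{sec-proofs}

The following lemma is the heart of the paper. In its proof, all norms of vectors are those of $H$, $U$ or $H\times U$.

\begin{lemma}\label{lem-key}
Assume $(A_1)$, $(A_2)$ and (H)$_0$. Then \eqref{dual} holds, with $N$ depending only on $\kappa$, $M$ and $\omega$.
\end{lemma}

\begin{proof}
\emph{Step 1. We use \eqref{H} on one vertical line.}

By continuity, \eqref{H} holds whenever $\re\lambda\geq0$. Let $\sigma\geq0$ and $v\in C_c^1(\mathbb{R};H_1)$. Apply \eqref{H} with $\lambda=\sigma-\mathrm{i}\tau$ and $\varphi=\int_{\mathbb{R}}e^{-\mathrm{i}\tau t}v(t)dt\in H_1$, and integrate over $\tau\in\mathbb{R}$. Since $A^*$ and $B^*$ are bounded on $H_1$, Plancherel's theorem gives
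\begin{equation}\label{line}
 \int_{\mathbb{R}}\|v\|^2dt\leq\kappa\int_{\mathbb{R}}\big(\|v'+A^*v-\sigma v\|^2+\|B^*v\|^2\big)dt.
\end{equation}

\noindent\emph{Step 2. We let the line move with time.}

Fix a real function $g_1\in C^1(\mathbb{R})$ supported in $[0,1]$, with $\int g_1^2=1$. For $L>0$, put
$$
 g(t):=L^{-1/2}g_1(t/L),\qquad h:=|g'|+L^{-1}|g|.
$$
Then $\int g^2=1$ and $\|h\|_{L^2}\leq(\|g_1'\|_{L^2}+1)/L$. We fix $L$ so large that $2\kappa\int h^2\leq\frac12$. For $R\geq L$, to be chosen in Step 3, define
$$
 \theta(t):=\exp\Big(-\frac{(R-t)_+^2}{2L^2}\Big),\qquad q(t):=\frac{\theta'(t)}{\theta(t)}=\frac{(R-t)_+}{L^2}.
$$
The weight $\theta$ is $C^1$, nondecreasing, and equal to $1$ on $[R,+\infty)$. Also $q\geq0$, and $|q(t)-q(s)|\leq1/L$ when $|t-s|\leq L$.

Let $w\in\mathcal{W}$ and $s>0$. The function $v(t):=g(t-s)\theta(t)w(t)$, extended by zero to $t<0$, belongs to $C_c^1(\mathbb{R};H_1)$ and satisfies
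$$
 v'+A^*v-q(s)v=g(t-s)\,\theta\,(w'+A^*w)+\big[g'(t-s)+(q(t)-q(s))g(t-s)\big]\theta w.
$$
The bracket has modulus at most $h(t-s)$, and $\theta\leq1$. So \eqref{line}, with $\sigma=q(s)$, yields
$$
 \int_0^\infty g(t-s)^2\|\theta w\|^2dt\leq2\kappa\int_0^\infty g(t-s)^2\|(\mathcal{P}w)(t)\|^2dt+2\kappa\int_0^\infty h(t-s)^2\|\theta w\|^2dt.
$$
We integrate this over $s>0$. The integral $\int_0^\infty g(t-s)^2ds$ is at most $1$, and it equals $1$ for $t\geq L$. Hence
$$
 \int_L^\infty\|\theta w\|^2dt\leq2\kappa\|\mathcal{P}w\|_{\mathcal{X}}^2+\frac12\int_0^\infty\|\theta w\|^2dt.
$$
The part of the last integral over $[L,+\infty)$ is absorbed by the left-hand side. With $m:=\max_{0\leq t\leq L}\|w(t)\|$, we arrive at
\begin{equation}\label{far}
 \int_R^\infty\|w\|^2dt\leq\int_L^\infty\|\theta w\|^2dt\leq4\kappa\|\mathcal{P}w\|_{\mathcal{X}}^2+Le^{-(R-L)^2/L^2}m^2.
\end{equation}

\noindent\emph{Step 3. We return to the initial time.}

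For $t\in[0,L]$ and $r\in[R,R+1]$, integrating the derivative of $s\mapsto S^*(s-t)w(s)$ gives
$$
 w(t)=S^*(r-t)w(r)-\int_t^rS^*(s-t)\big(w'(s)+A^*w(s)\big)ds.
$$
By the Cauchy--Schwarz inequality,
$$
 m^2\leq2M^2e^{2\omega(R+1)}\big(\|w(r)\|^2+(R+1)\|\mathcal{P}w\|_{\mathcal{X}}^2\big).
$$
We integrate over $r\in[R,R+1]$ and insert \eqref{far}:
$$
 m^2\leq2M^2e^{2\omega(R+1)}(4\kappa+R+1)\|\mathcal{P}w\|_{\mathcal{X}}^2+2M^2Le^{2\omega(R+1)-(R-L)^2/L^2}m^2.
$$
The coefficient of $m^2$ on the right does not depend on $w$ and tends to $0$ as $R\to+\infty$. Choose $R$ so that it is at most $\frac12$. Since $\|w(0)\|\leq m$, we obtain \eqref{dual} with $N^2=4M^2e^{2\omega(R+1)}(4\kappa+R+1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-rate}]
\emph{Step 1. We prove that (H)$_\beta$ is necessary.}

Let $\mathcal{S}(\cdot)$, $\mathcal{A}$ and $K$ be as in Definition \ref{def-stab}, with $\alpha>\beta$. For $\lambda\in\mathbb{C}^+_{-\beta}$ and $x\in D(\mathcal{A})$, the integral $\xi:=\int_0^\infty e^{-\bar\lambda t}\mathcal{S}(t)x\,dt$ converges in $D(\mathcal{A})$, and $(\bar\lambda I-\mathcal{A})\xi=x$. By $(a)$, we have $\|\xi\|_H\leq C_1(\alpha-\beta)^{-1}\|x\|_H$. By $(a)$ and $(c)$,
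$$
 \|K\xi\|\leq\sum_{n=0}^\infty e^{\beta(n+1)}\int_0^1\|K\mathcal{S}(t)\mathcal{S}(n)x\|dt\leq\frac{C_1C_2e^\beta}{1-e^{\beta-\alpha}}\|x\|_H.
$$
Property $(b)$, in the form \eqref{generator}, now gives for $\varphi\in H_1$
$$
 |\langle x,\varphi\rangle|=\big|\langle\xi,(\lambda I-A^*)\varphi\rangle-\langle K\xi,B^*\varphi\rangle\big|
 \leq C\|x\|_H\big(\|(\lambda I-A^*)\varphi\|+\|B^*\varphi\|\big),
$$
where $C$ is independent of $\lambda$, $x$ and $\varphi$. As $D(\mathcal{A})$ is dense in $H$, (H)$_\beta$ follows.

\vskip5pt
\noindent\emph{Step 2. We prove that (H)$_\beta$ is sufficient.}

Under (H)$_\beta$, system $[A+\beta I,B]$ satisfies $(A_1)$-$(A_3)$ and (H)$_0$. By Lemma \ref{lem-key} and Proposition \ref{prop-time}, it is stabilizable with some semigroup $\mathcal{S}(\cdot)$, feedback $K$ and decay rate $\delta>0$. Then $e^{-\beta t}\mathcal{S}(t)$ and the same $K$ satisfy Definition \ref{def-stab} for $[A,B]$, with $\alpha=\beta+\delta$.
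\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
By Theorem \ref{thm-rate}, stabilizability is equivalent to (H)$_\beta$ for some $\beta>0$. Since a decay rate can always be lowered, the same theorem shows that rapid stabilizability is equivalent to (H)$_\beta$ for all $\beta>0$. By Proposition \ref{prop-forms}, (H)$_\beta$ may be replaced by (HESI)$_\beta$ in both statements.
\end{proof}

\section{An application}\label{sec-app}

We illustrate the gain in generality with the delay equation
$$
 y'(t)=Ay(t)+cy(t-\tau)+Bu(t),
$$
where $A$ satisfies $(A_1)$, $B\in\mathcal{L}(U;H)$, $c\in\mathbb{R}$ and $\tau>0$. On $H\times L^2(-\tau,0;H)$, it takes the form $[A_d,B_d]$, with $B_du:=(Bu,0)$ and
$$
 A_d(x,z):=(Ax+cz(-\tau),z')\quad\mbox{for }x\in D(A),\ z\in W^{1,2}(-\tau,0;H),\ z(0)=x.
$$
The operator $A_d$ generates a $C_0$-semigroup (see \cite[Chapter 3]{BP}). Integration by parts shows that
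$$
 A_d^*(\varphi,\psi)=(A^*\varphi+\psi(0),-\psi'),
$$
with domain given by $\varphi\in H_1$, $\psi\in W^{1,2}(-\tau,0;H)$ and $\psi(-\tau)=c\varphi$.

\begin{theorem}\label{thm-delay}
Assume $(A_1)$ and $B\in\mathcal{L}(U;H)$. If $[A,B]$ is rapidly stabilizable, then so is $[A_d,B_d]$.
\end{theorem}

\begin{proof}
Fix $\beta>0$. Let $\lambda\in\mathbb{C}^+_{-\beta}$, $(\varphi,\psi)\in D(A_d^*)$ and $(f_1,f_2):=(\lambda I-A_d^*)(\varphi,\psi)$. Solving for $\psi$, we find
\begin{gather*}
 \psi(s)=ce^{-\lambda(s+\tau)}\varphi+\int_{-\tau}^se^{-\lambda(s-r)}f_2(r)dr,\\
 \big((\lambda-ce^{-\lambda\tau})I-A^*\big)\varphi=f_1+\int_{-\tau}^0e^{\lambda r}f_2(r)dr.
\end{gather*}
All the exponentials here have modulus at most $e^{\beta\tau}$. In particular, $\lambda-ce^{-\lambda\tau}\in\mathbb{C}^+_{-\gamma}$ for $\gamma:=\beta+|c|e^{\beta\tau}$. By Theorem \ref{thm-rate}, $[A,B]$ satisfies (H)$_\gamma$. The second identity therefore gives
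$$
 \|\varphi\|_H^2\leq C\big(\|f_1\|^2+\|f_2\|_{L^2}^2+\|B^*\varphi\|^2\big),
$$
with $C$ independent of $\lambda$, and the first gives a bound of the same form for $\|\psi\|_{L^2}^2$. Thus $[A_d,B_d]$ satisfies (H)$_\beta$ for every $\beta>0$, and Theorem \ref{thm-rate} applies.
\end{proof}

\begin{remark}
The elimination of $\psi$ is taken from \cite[Section 4.4]{KWY}, where it leads to the stabilizability of a delayed heat equation. For immediately compact semigroups and admissible $B$, Ma, Wang and Yu \cite{MWY} proved the implication in Theorem \ref{thm-delay}, its converse, and a version with static feedback. Theorem \ref{thm-delay} needs no compactness.
\end{remark}

\section{Appendix}

\begin{proposition}\label{prop-forms}
Assume $(A_1)$ and $(A_2)$, and let $0\leq\gamma<\beta$. Then (H)$_\beta$ implies (HESI)$_\beta$, and (HESI)$_\beta$ implies (H)$_\gamma$.
\end{proposition}

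\begin{proof}
For $\lambda\in\mathbb{C}$ and $\varphi\in H_1$, we have $(\re\lambda-\omega)\|\varphi\|_H\leq M\|(\lambda I-A^*)\varphi\|$. This is the Hille--Yosida bound if $\re\lambda>\omega$, and it is trivial otherwise. Hence
$$
 (\re\lambda+\beta)\|\varphi\|_H\leq M\|(\lambda I-A^*)\varphi\|+(\omega+\beta)\|\varphi\|_H.
$$
Estimating the last term by \eqref{H} gives \eqref{HESI}. The second implication holds because $\re\lambda+\beta>\beta-\gamma$ on $\mathbb{C}^+_{-\gamma}$.
\end{proof}

\end{document}
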